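# On the Approximation of Functions with Monotonicity and Curvature Restrictions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

McCausland's approximation theorem concerns twice continuously differentiable functions that are non-decreasing and concave on a compact set. It says that such a function can be approximated, with its gradient and Hessian, by a non-decreasing concave polynomial in a transformation $\phi$ of the arguments. We give a short proof, assuming that $\phi$ and its inverse are twice continuously differentiable. The proof constructs an approximation whose *error* is non-decreasing and concave. It cites no approximation theorem and takes one limit, by dominated convergence. Smoothness of $\phi$ is used in the original proof but omitted from the original statement, and we show that it cannot be dropped.

**Key words:** Flexible functional forms; Landau kernel; Shape restrictions; Simultaneous approximation

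## 1 Introduction

Economic theory restricts the slope and curvature of utility, cost and production functions. An econometrician who imposes these restrictions on a series expansion needs to know that the restricted expansion can still come close to any function the theory allows. Since choices are determined by derivatives, the derivatives must be close too.

Call a function *regular* if it is continuous, non-decreasing and concave. Geweke and Petrella (2014) show that regular polynomials in fractional powers approximate regular functions, with two derivatives, on compact subsets of the strictly positive orthant.

McCausland (2006, Result 2.2), building on an early version of their work, replaces the fractional powers by a general transformation $\phi$. Like them, he relies on a theorem of Evard and Jafari (1994) on simultaneous polynomial approximation. He first makes the target strictly regular and applies that theorem in the transformed coordinates. He then carries the estimates back by the chain rule and argues that regularity survives.

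A related literature measures the error in the uniform norm and uses no transformation. Shvedov (1982) obtains rates for convex polynomial approximation on convex bodies, and Bondarenko, Prymak and Shevchuk (2026) sharpen them on the ball. Curmei and Hall (2020, Appendix C.1) use Bernstein polynomials to treat convexity and derivative bounds on a box.

In this paper we prove McCausland's theorem from calculus alone, using two observations. The first is that the shape of the target can be ignored. We approximate an arbitrary twice continuously differentiable function with an error that is small and regular. If the target is regular, the approximation is then a sum of two regular functions. The second is that our approximation is a weighted integral of the functions $x\mapsto f(\phi(x)+t)$, for a suitable $f$. These vary continuously with $t$ in the very norm we need, so no estimate has to be carried between coordinate systems.

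The tools are classical. The polynomial kernel is Landau's (1908). Its use for derivatives goes back to de la Vallée Poussin (1908), and Courant and Hilbert (1953, Chapter II, §4) treat several variables. The rescaling familiar from Laplace's method turns it, in the limit, into the Gaussian kernel of Weierstrass (1885). Moving the target into the interior of the regular cone is part of McCausland's argument. Quadratic corrections of curvature appear in Aguilera and Morin (2008) and Konovalov, Kopotun and Maiorov (2010), among others. Our contribution is the arrangement of these tools.

We assume that both $\phi$ and $\phi^{-1}$ are twice continuously differentiable. McCausland states this only for $\phi^{-1}$, but his proof also invokes bounds on the derivatives of $\phi$. The appendix shows that the statement is false without some such condition. It also shows that his bounds imply our assumption on any domain that is the closure of its interior.

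Section 2 gives the definitions and the proof. Section 3 compares it with earlier arguments, and Section 4 concludes.

## 2 Polynomials in a Transformation

### 2.1 Domains and Derivatives

A function on a compact subset of $\mathbb R^n$ is *of class $C^2$* if it extends to a twice continuously differentiable function on an open neighborhood of that set.[^1] Multiplying by a smooth cutoff, we may take the extension to be defined on $\mathbb R^n$ and to have compact support. For a compact set $S$, write

$$
\|h\|_S=\max_{x\in S}\ \max_{i,j}\ \max\bigl\{|h(x)|,\ |\partial_i h(x)|,\ |\partial_i\partial_j h(x)|\bigr\}.
$$

We write $\nabla^2h$ for the Hessian and $|v|$ for the Euclidean length of a vector.

Approximation takes place on a compact set $\bar X$. For $\|\cdot\|_{\bar X}$ to make sense, functions must be given at enough points to determine their derivatives on $\bar X$. We therefore take them to be given on a compact set $K$ such that

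$$
\bar X\ \text{lies in the closure of the interior of}\ K. \tag{1}
$$

For a hyper-rectangle, a solid simplex, or any other set that is the closure of its interior, simply take $K=\bar X$. For an arbitrary compact subset of an orthant, take a compact neighborhood of it in that orthant.

We use two facts about regularity.

- Sums of regular functions are regular.
- A $C^2$ function with non-negative gradient and negative semidefinite Hessian on a cube is regular on each subset of the cube.

Both hold whether regularity is defined by inequalities between function values or by the signs of derivatives. We do not need $\bar X$ to be convex.

### 2.2 The Functional Form

A *transformation* is a one-to-one map $\phi:K\to\mathbb R^n$ such that $\phi$ is $C^2$ on $K$ and $\phi^{-1}$ is $C^2$ on $\phi(K)$. McCausland's shifted logarithms qualify on compact subsets of $\mathbb R^n_+$. Geweke and Petrella's powers qualify on compact subsets of $\mathbb R^n_{++}$.

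For a multi-index $\iota\in\mathbb N_0^n$, let $z^\iota=\prod_i z_i^{\iota_i}$. Fix finite sets $I_k$ increasing to $\mathbb N_0^n\setminus\{0\}$. Each coefficient vector $\lambda=(\lambda_\iota)_{\iota\in I_k}$ defines a function

$$
u_\lambda(x)=\sum_{\iota\in I_k}\lambda_\iota\,[\phi(x)]^\iota .
$$

Let $\Lambda_{\bar X}$ be the set of all such vectors, over all $k$, for which $u_\lambda$ is regular on $\bar X$.

### 2.3 Results

The first result places no restriction on the shape of $u$.

**Result 2.1 (Regular Errors)** *Let $K$ be a compact subset of the cube $B=[-a,a]^n$, $a>0$, and let $\phi$ be a transformation on $K$. For every $C^2$ function $u$ on $K$ and every $\epsilon>0$, there are a polynomial $p$ and a $C^2$ function $r$ such that*

$$
p\circ\phi=u+r\ \text{ on }K,\qquad \|r\|_B<\epsilon,
$$

*and $r$ has non-negative gradient and negative semidefinite Hessian on $B$.*

**Proof.** Let $q(x)=-\frac12\sum_i(a+1-x_i)^2$, so that $\partial_iq\ge1$ and $\nabla^2q=-I$ on $B$. Fix $\delta>0$ with $\delta(\|q\|_B+1)<\epsilon$.

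Extend $(u+\delta q)\circ\phi^{-1}$ from $\phi(K)$ to a compactly supported $C^2$ function $f$ on $\mathbb R^n$, and extend $\phi$ to a $C^2$ map on $\mathbb R^n$. Put

$$
F_t(x)=f(\phi(x)+t),\qquad t\in\mathbb R^n .
$$

Then $F_0=u+\delta q$ on $K$. Since $F_t(x)$ is jointly $C^2$ in $(x,t)$ and $B$ is compact, $t\mapsto F_t$ is continuous in the norm $\|\cdot\|_B$. It is also bounded in that norm, because $F_t$ vanishes on $B$ for large $|t|$.

Choose $R>0$ such that $|y-\phi(x)|\le R$ whenever $f(y)\neq0$ and $x\in B$. Define

$$
p_m(z)=\Bigl(\frac{m}{\pi R^2}\Bigr)^{n/2}\int_{\mathbb R^n} f(y)\Bigl(1-\frac{|y-z|^2}{R^2}\Bigr)^m dy .
$$

Expanding the power shows that $p_m$ is a polynomial in $z$. For $z=\phi(x)$ with $x\in B$, only points with $|y-z|\le R$ contribute. The substitution $y=\phi(x)+Rs/\sqrt m$ therefore gives

$$
p_m(\phi(x))=\pi^{-n/2}\int_{\mathbb R^n} w_m(s)\,F_{Rs/\sqrt m}(x)\,ds,
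\qquad w_m(s)=\bigl(\max\{1-|s|^2/m,\,0\}\bigr)^m .
$$

Let $d_m=p_m\circ\phi-F_0$. Differentiating under this integral, which extends over a bounded ball, and using $\int e^{-|s|^2}ds=\pi^{n/2}$, we obtain

$$
\|d_m\|_B\le\pi^{-n/2}\int_{\mathbb R^n}\bigl\|\,w_m(s)F_{Rs/\sqrt m}-e^{-|s|^2}F_0\,\bigr\|_B\,ds. \tag{2}
$$

We have $0\le w_m(s)\le e^{-|s|^2}$ and $w_m(s)\to e^{-|s|^2}$. So the integrand in (2) tends to zero for each $s$ and is at most $2e^{-|s|^2}\sup_t\|F_t\|_B$. By dominated convergence, there is an $m$ with $\|d_m\|_B\le\delta/n$.

Take $p=p_m$ and $r=\delta q+d_m$. Then $p\circ\phi=F_0+d_m=u+r$ on $K$, and $\|r\|_B<\epsilon$. On $B$, for all $i$ and all $v\in\mathbb R^n$,

$$
\partial_ir\ge\delta-\frac{\delta}{n}\ge0,
\qquad
v'(\nabla^2r)\,v\le-\delta|v|^2+\frac{\delta}{n}\Bigl(\sum_i|v_i|\Bigr)^2\le0, \tag{3}
$$

where the last step is the Cauchy–Schwarz inequality. $\square$

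McCausland's theorem follows by taking $u$ to be regular.

**Result 2.2 (Approximation)** *Let $\bar X$ and $K$ be compact sets satisfying (1). Let $\phi:K\to\mathbb R^n$ be one-to-one, with $\phi$ and $\phi^{-1}$ of class $C^2$. If $u$ is $C^2$ on $K$ and regular on $\bar X$, then for every $\epsilon>0$ there are $\lambda\in\Lambda_{\bar X}$ and $c\in\mathbb R$ such that*

$$
\|c+u_\lambda-u\|_{\bar X}<\epsilon .
$$

**Proof.** Take $p$ and $r$ from Result 2.1, for any cube $B\supseteq K$. Some $I_k$ contains every non-zero multi-index occurring in $p$, so $p\circ\phi=c+u_\lambda$ with $c=p(0)$. Thus $c+u_\lambda=u+r$ on $K$, and by (1) the derivatives of the two sides agree on $\bar X$. Both $u$ and $r-c$ are regular on $\bar X$, so $\lambda\in\Lambda_{\bar X}$. The error has norm $\|r\|_{\bar X}<\epsilon$. $\square$

Two variants need no further work. Homogeneous functions are often restricted to a set $\bar X$ in a hyperplane, with derivatives taken along that hyperplane. In this case apply Result 2.1 with $K=\bar X$. The derivatives of $r$ along the hyperplane are bounded by a fixed multiple of $\|r\|_B$.

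For convexity, or for other directions of monotonicity, use $q(x)=\pm\frac12\sum_i(a+1\pm x_i)^2$ with the appropriate signs. Only the signs in (3) change.

## 3 Comparison with Earlier Proofs

The proof in McCausland (2006) is the only earlier one we know for a general transformation.[^2] Three of its components are absent above.

1. *An external approximation theorem.* That proof delegates its analytic content to Evard and Jafari (1994). One could instead quote Nachbin's (1949) theorem on dense algebras of differentiable functions, or the convergence of derivatives of multivariate Bernstein polynomials. Each of these contains the main difficulty. Here inequality (2) takes their place.

2. *The transfer of estimates.* That proof bounds values, gradients and Hessians in the transformed coordinates. It then derives three more bounds in the original coordinates, with constants from the chain rule. We never compute a derivative of a composition.

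3. *The shape analysis of the perturbed target.* That proof must pass from regularity of $u$ to uniformly strict inequalities for the derivatives of a perturbation of $u$. We check signs only for the error, in (3), where the tolerance $\delta/n$ is explicit.

One could also make the earlier proof self-contained by inserting the textbook treatment of Landau's kernel. This retains the second and third components. It adds an estimate of the kernel's normalizing constant and a division of the integral into near and far parts. The bound $w_m\le e^{-|s|^2}$ makes both additions unnecessary.

The third component also needs a repair in the 2006 manuscript. The perturbation used there is a positive multiple of $h(x)=\prod_i(1-e^{x_i-\bar x_i})$, where $\bar x_i=\max_{x\in\bar X}x_i$. For $n=1$, $h$ is strictly decreasing. For $n=2$ and a rectangular domain, its Hessian at the corner $\bar x$ has eigenvalues $1$ and $-1$. So for $u=0$ the perturbed target is not regular. The quadratic $q$ avoids this problem.

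## 4 Conclusions

We have proved McCausland's approximation theorem, for $C^2$ transformations with $C^2$ inverses, using one quadratic, one integral and dominated convergence. The argument gives slightly more than the theorem asks: any $C^2$ function on a compact set can be approximated by a polynomial in $\phi$ with a regular error. Preservation of shape then follows because regular functions are closed under addition.

## A On the Smoothness of the Transformation

This appendix explains the assumption that $\phi$ is $C^2$. The proofs in Section 2 do not use it. We first show that conditions on $\phi^{-1}$ of the kind McCausland states are not enough by themselves.

**Result A.1** *Let $\bar X=[0,1]$ and $\phi(x)=x^{2/5}$. Then $\phi(\bar X)$ is compact and $\phi^{-1}$ is $C^2$, but the conclusion of Result 2.2 fails for $u(x)=x$ and $\epsilon=1$.*

**Proof.** The inverse extends to the $C^2$ function $|z|^{5/2}$. Let $g(x)=c+\sum_{j=1}^N\lambda_jx^{2j/5}$. If $\lambda_1$ or $\lambda_2$ is non-zero, then $g'$ is unbounded near zero. Otherwise $g'(x)\to0$ as $x\downarrow0$. In both cases $\sup_{0<x\le1}|g'(x)-1|\ge1$. $\square$

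We now show that the bounds invoked in McCausland's proof already give the smoothness we assume.

**Result A.2** *Let the compact set $K$ be the closure of its interior. Suppose that $\phi:K\to\mathbb R^n$ is one-to-one, $\phi(K)$ is compact and $\phi^{-1}$ is $C^2$. If $\phi$ is differentiable with bounded Jacobian on the interior of $K$, then $\phi$ is $C^2$ on $K$.*

**Proof.** Let $\psi$ be a $C^2$ extension of $\phi^{-1}$. It maps the compact set $\phi(K)$ continuously and bijectively onto $K$, so $\phi$ is continuous. On the interior of $K$,

$$
\det D\psi(\phi(x))\cdot\det D\phi(x)=1 .
$$

Hence the first factor is bounded away from zero there, and by continuity on all of $K$. By the inverse function theorem, $\psi$ is a local $C^2$ diffeomorphism on a neighborhood of $\phi(K)$.

It is one-to-one on some smaller open neighborhood. Otherwise there would be points $y_j\ne\tilde y_j$ approaching $\phi(K)$ with $\psi(y_j)=\psi(\tilde y_j)$. Along a subsequence they converge to points of $\phi(K)$ with the same image, and hence to the same point. This contradicts local injectivity. The inverse of $\psi$ on the smaller neighborhood is a $C^2$ extension of $\phi$. $\square$

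## References

Aguilera, N. E. and Morin, P. (2008). Approximating optimization problems over convex functions. arXiv:0804.1693.

Bondarenko, A., Prymak, A. and Shevchuk, I. (2026). Convex polynomial approximation on the unit ball. arXiv:2611.21329.

Courant, R. and Hilbert, D. (1953). *Methods of Mathematical Physics*, Vol. I. Interscience, New York.

Curmei, M. and Hall, G. (2020). Shape-constrained regression using sum of squares polynomials. arXiv:2004.03853.

de la Vallée Poussin, C.-J. (1908). Sur l'approximation des fonctions d'une variable réelle et de leurs dérivées par des polynômes et des suites limitées de Fourier. *Bulletin de l'Académie Royale de Belgique, Classe des Sciences*, 193–254.

Evard, J.-C. and Jafari, F. (1994). Direct computation of the simultaneous Stone–Weierstrass approximation of a function and its partial derivatives in Banach spaces, and combination with Hermite interpolation. *Journal of Approximation Theory* 78, 351–363.

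Geweke, J. and Petrella, L. (2014). Likelihood-based inference for regular functions with fractional polynomial approximations. *Journal of Econometrics* 183, 22–30.

Konovalov, V. N., Kopotun, K. A. and Maiorov, V. E. (2010). Convex polynomial and ridge approximation of Lipschitz functions in $\mathbb R^d$. *Rocky Mountain Journal of Mathematics* 40, 957–976.

Landau, E. (1908). Über die Approximation einer stetigen Funktion durch eine ganze rationale Funktion. *Rendiconti del Circolo Matematico di Palermo* 25, 337–345.

McCausland, W. J. (2006). On Bayesian analysis and computation for functions with monotonicity and curvature restrictions. Manuscript dated October 12. Published in *Journal of Econometrics* 142 (2008), 484–507.

Nachbin, L. (1949). Sur les algèbres denses de fonctions différentiables sur une variété. *Comptes Rendus de l'Académie des Sciences, Paris* 228, 1549–1551.

Shvedov, A. S. (1982). Coconvex approximation of functions of several variables by polynomials. *Mathematics of the USSR-Sbornik* 43, 515–526.

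Weierstrass, K. (1885). Über die analytische Darstellbarkeit sogenannter willkürlicher Functionen einer reellen Veränderlichen. *Sitzungsberichte der Akademie zu Berlin*, 633–639 and 789–805.

Whitney, H. (1934). Functions differentiable on the boundaries of regions. *Annals of Mathematics* 35, 482–485.

[^1]: On a compact convex set with non-empty interior, this is equivalent to requiring that the function be continuous, and twice continuously differentiable in the interior with derivatives that extend continuously to the boundary (Whitney, 1934). We mention this only to reconcile the two conventions.

[^2]: Our comparison is with the October 2006 manuscript, not the journal version. Our description of Geweke and Petrella (2014) rests on its abstract and on McCausland's account of the earlier version.
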